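\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Error}}
\newcommand{\Harm}{\mathrm{Harm}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tstar}{{\theta^\star}}
\newcommand{\bstar}{{\beta^\star}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Removing Spurious Features Hurts Accuracy on Average\\ and Affects Groups Through a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khani and Liang determined when removing one noiseless linear spurious feature raises the error of a minimum-norm interpolator, and found that the effect can have either sign.
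We extend their criterion to many spurious features, noisy or nonlinear, and to training data sampled from several groups.
We then characterize the patterns of harm that can occur across groups and sample sizes.
In high dimensions, the harm to a group is a positive multiple of the derivative, in that group's sample size, of one nonnegative potential shared by all groups.
Conversely, every such potential is approximated by a single noiseless feature.
It follows that, without distribution shift, removal cannot help to leading order on average along the learning curve, and it hurts whenever the full model relies on the removed features.
We prove this with explicit dimension-free constants, and give its sharp form when the number of spurious features is proportional to the sample size.
\end{abstract}

\section{Introduction}
The simplest way to make a model ignore an identity term or an image background is to delete it from the input.
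Khani and Liang \cite{khani} showed that this can cost accuracy even when the remaining core features $z\in\R^d$ determine the target.
They take a target $y=\tstar^\top z$ and one spurious feature $s=\bstar^\top z$, and compare two minimum-norm interpolators: a \emph{full model} that sees $(z,s)$ and a \emph{core model} that sees $z$.
Let $\Pi$ project onto the span of the training inputs, and let $\Gamma=\E[zz^\top]$ at test time.
Their main result (Proposition~1) says that removal increases the error exactly when
\begin{equation}\label{eq:kl}
2w\,\bstar^\top(I-\Pi)\Gamma(I-\Pi)\tstar-w^2\,\bstar^\top(I-\Pi)\Gamma(I-\Pi)\bstar>0,
\qquad w=\frac{\bstar^\top\Pi\tstar}{1+\bstar^\top\Pi\bstar}.
\end{equation}
They produced both signs by choosing the inputs, and left noisy spurious features as an open direction.

Precise formulas are now available for the error of an interpolator trained on random data \cite{hastie,patil,song,subramonian}.
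Like \eqref{eq:kl}, they evaluate one instance at a time.
Here we ask what holds for all instances:
\emph{which patterns of gain and loss, across groups and sample sizes, can the removal of spurious features produce?}

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}\toprule
Sample size $t=n/d$ & $0.25$ & $0.50$ & $0.69$ & $0.75$ & $0.90$\\ \midrule
Squared norm saved by the full model, $F(t)$ & $0.039$ & $0.100$ & $0.122$ & $0.118$ & $0.074$\\
Core error minus full error, $(1-t)F'(t)$ & $0.185$ & $0.100$ & $\approx0$ & $-0.027$ & $-0.052$\\ \bottomrule
\end{tabular}
\caption{\label{tab:intro}
Limits as $d\to\infty$ when $z\sim N(0,I_d)$, $y=z_1$, and $s$ is $y$ plus independent $N(0,1)$ noise.
Here $F(t)=t^2(1-t)/(1+t-t^2)$.
Removing $s$ hurts while the saving grows and helps while it shrinks.}
\end{table}

Table~\ref{tab:intro} illustrates the answer.
The full model fits the data with a smaller norm than the core model, and the harm of removal is proportional to the rate at which this saving grows with more data.
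The saving starts at zero and is never negative.
Removal can therefore help at one sample size only if it hurt at smaller ones.

Theorem~\ref{thm:main} establishes this law for every group, with no model for how $s$ and $y$ depend on $z$.
It also gives a closed-form criterion, which reduces exactly to \eqref{eq:kl} in the setting of \cite{khani} and covers noisy features (Corollary~\ref{cor:noise}).
Theorem~\ref{thm:converse} shows that the law is the only restriction on the pattern of harm.
We then consider training and testing on the same distribution.
Theorem~\ref{thm:average} bounds the total harm along the learning curve from below by the full model's reliance on the spurious features.
Theorem~\ref{thm:many} gives the sharp comparison of the two learning curves when the spurious features are numerous.

\section{Setup}
An example consists of core features $z\in\R^d$, spurious features $s\in\R^k$ and a target $y\in\R$.
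Write $x=(z,s)$, and $v=(\theta,w)$ for the corresponding weights.
For a distribution $P$, let
\[
\Err_P(v)=\E_P(y-v^\top x)^2,\qquad \Sigma_P=\E_P[xx^\top],\qquad \Gamma_P=\E_P[zz^\top].
\]
We compare the two models of \cite{khani}:
\begin{itemize}
\item {\bf Full model:} $\hat v^+=(\hat\theta,\hat w)$ has the least Euclidean norm among all $v$ that interpolate the training set.
\item {\bf Core model:} $\hat v^-$ has the least norm among the interpolators with $w=0$.
\end{itemize}
The \emph{harm} of removal and the \emph{saving} of the full model are
\begin{equation}\label{eq:D}
\Harm_P=\Err_P(\hat v^-)-\Err_P(\hat v^+),\qquad
D=\|\hat v^-\|^2-\|\hat v^+\|^2=\|\hat v^--\hat v^+\|^2\ge\|\hat w\|^2 .
\end{equation}
The second expression for $D$ follows from the Pythagorean theorem.

The training set has two parts, either of which may be empty.
The \emph{fixed part} is any list of examples with linearly independent core vectors, and $\Pi$ projects onto their span.
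The \emph{sampled part} consists of independent examples, $n_g$ from each of the groups $P_1,\dots,P_G$.
We write $n=(n_1,\dots,n_G)$ and $|n|=\sum_gn_g$, and use the subscript $g$ for $P_g$.

\begin{assumption}\label{as}
There are $L\ge1$, $\delta\in[d^{-1/2},1]$ and $N<d$ such that $k\le Ld$, the training set has at most $N$ examples, and the core model of the fixed part has norm at most $L$. Moreover, under each $P_g$:
\begin{itemize}
\item[(i)] $\|u^\top(x,y)\|_{L^{32}}\le L$ for all unit vectors $u$;
\item[(ii)] $\|x^\top Ax-\tr(A\Sigma_g)\|_{L^{16}}\le\delta d$ for all matrices $A$ with operator norm $\|A\|\le1$;
\item[(iii)] $\|1/(z^\top Qz)\|_{L^{16}}\le L/d$ for all orthogonal projections $Q$ of rank at least $d-N$.
\end{itemize}
A test distribution $P$ need only satisfy $\E_P(u^\top(x,y))^2\le L^2$ for unit $u$.
\end{assumption}

For example, let $z$ be centered Gaussian with eigenvalues bounded above and below, let $N/d$ stay below one, and let $d$ be large.
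Then \emph{any} $s$ and $y$ satisfying (i) are allowed, with $\delta=O(d^{-1/2}+k/d)$.
They may be binary, noisy, nonlinear in $z$, and different in each group.
If $x$ is jointly Gaussian, then $\delta=O(d^{-1/2})$ for all $k\le Ld$ (see Appendix~\ref{app:prelim}).
Constants $C,c>0$, and those in $O(\cdot)$, depend only on $L$ and $G$ unless stated otherwise.

\section{When does Removal Hurt a Group?}
Let $q_g=q_g(n)$ be the expected squared distance from a fresh $z\sim P_g$ to the span of the training core vectors.
It does not depend on $s$ or $y$.
Define the \emph{potential}
\[
\Phi(n)=\E D\ge0 .
\]

The closed-form criterion uses the weights $a_g=n_g/q_g$.
For $f\in\{y,s_1,\dots,s_k\}$, let $\theta_f$ minimize $\|\theta\|^2+\sum_ga_g\E_g(f-\theta^\top z)^2$ among the $\theta$ that reproduce $f$ on the fixed part.
Put $\tilde f=f-\theta_f^\top z$ and $\langle f,f'\rangle=\theta_f^\top\theta_{f'}+\sum_ga_g\E_g[\tilde f\tilde f']$.
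Thus $\langle s,s\rangle\in\R^{k\times k}$ and $\langle s,y\rangle\in\R^k$. Set
\begin{gather}
\bar w=(I+\langle s,s\rangle)^{-1}\langle s,y\rangle,\qquad
h_P=2\bar w^\top\E_P[\tilde s\tilde y]-\bar w^\top\E_P[\tilde s\tilde s^\top]\bar w,\label{eq:h}\\
T=(I-\Pi)\Big(I+\sum_ga_g(I-\Pi)\Gamma_g(I-\Pi)\Big)^{-1},\qquad
M_{Pg}=\frac{n_g}{q_g^2}\tr(\Gamma_PT\Gamma_gT).\label{eq:M}
\end{gather}
Let $M_P$ be the row vector $(M_{Pg})_g$, and let $M$ be the $G\times G$ matrix with rows $M_{P_1},\dots,M_{P_G}$.
The next theorem and its converse, Theorem~\ref{thm:converse}, form our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and put $\varepsilon=\delta+k/d$ and $\eta=\varepsilon\sqrt{|n|/d}$.
\begin{itemize}
\item[(a)] For every group $g$, with $e_g$ the $g$th coordinate vector,
\[
\E\Big|\Harm_g-q_g(n)\big(\Phi(n+e_g)-\Phi(n)\big)\Big|\le C\varepsilon .
\]
\item[(b)] If $\eta\le1/C$, then $c_P=M_P(I-M)^{-1}$ exists and has nonnegative entries for every test distribution $P$, and
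\[
\E\Big|\Harm_P-h_P-\sum_gc_{Pg}h_g\Big|\le C\eta .
\]
\end{itemize}
\end{theorem}

By (a) and \eqref{eq:D}, removal hurts a group when one more example from that group moves the two models further apart, and helps when it moves them closer.
Both statements hold up to the stated error.
In (b), $h_P$ is the direct effect on $P$.
The effects $h_g$ on the training groups spill over to $P$, with weights that depend on the core features alone.

With no sampled part, $\eta=0$ and $c_P=0$.
Part (b) is then the identity $\Harm_P=h_P$, which needs only finite second moments.
If also $y=\tstar^\top z$ and $s=\bstar^\top z$, then $\theta_y=\Pi\tstar$, $\theta_s=\Pi\bstar$, and $h_P$ is the left side of \eqref{eq:kl}.

\subsection{Noisy spurious features}
\begin{corollary}[Noise can reverse the sign]\label{cor:noise}
In Theorem~\ref{thm:main}(b), take $G=k=1$ and no fixed part.
Let $y=\tstar^\top z+\xi_y$ and $s=\bstar^\top z+\xi_s$, where the noises are centered and independent of $z$ and of each other.
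Let $\xi_s$ have variance $\sigma^2$ in training and $\sigma_P^2$ under $P$.
Put $\tilde\Gamma=\Gamma_P+c_P\Gamma_1$ and $\tilde\sigma^2=\sigma_P^2+c_P\sigma^2$.
Up to $O(\eta)$ in $L^1$,
\[
\Harm_P=2\bar w\,\bstar^\top T\tilde\Gamma T\tstar-\bar w^2\big(\bstar^\top T\tilde\Gamma T\bstar+\tilde\sigma^2\big),
\qquad \bar w=\frac{\bstar^\top(I-T)\tstar}{1+a_1\sigma^2+\bstar^\top(I-T)\bstar}.
\]
If $P=P_1$, $\Gamma_1=I$ and $t=n/d>0$, this equals
\[
\frac{\bar w^2}{t(1-t)}\Big[(1-t)^2\big(2+t\|\bstar\|^2\big)-t(2t-1)\sigma^2\Big].
\]
\end{corollary}

Label noise drops out of the comparison.
In the isotropic case with $\bstar^\top\tstar\ne0$, there is a threshold at $n=d/2$.
Below it, removal hurts at every noise level.
Above it, removal helps once $\sigma^2$ is large enough.
This happens even for $\bstar=\tstar$, where removing a noiseless feature never helps \cite[Corollary~1]{khani}.

\subsection{Every potential occurs}
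We now let $d\to\infty$ with $n/d$ in $\cT=\{t\in[0,\infty)^G:\sum_gt_g\le t_{\max}\}$, where $0<t_{\max}<1$.
Fix a probability measure $\mu$ with compact support in $(0,\infty)^G$.
A sequence of problems with no fixed part is \emph{admissible} if:
\begin{itemize}
\item Assumption~\ref{as} holds with $N=\lfloor t_{\max}d\rfloor$, with $L$ fixed, and with $\delta+k/d\to0$;
\item the $\Gamma_g$ are diagonal, and the empirical distribution of the vectors $((\Gamma_g)_{jj})_{g\le G}$ converges to $\mu$.
\end{itemize}
We show in the appendix that $q_g(n)/d-\bar q_g(n/d)\to0$ along such a sequence, where $\bar q(t)$ is the unique positive solution of
\[
\bar q_g=\int\frac{\ell_g}{1+\sum_jt_j\ell_j/\bar q_j}\,d\mu(\ell),\qquad g=1,\dots,G.
\]
Call a continuous $H:\cT\to\R^G$ \emph{attainable} if, for every $\omega>0$, some admissible sequence has
\[
\limsup_{d\to\infty}\ \max_{g,\ n/d\in\cT}\big|\E\Harm_g(n)-H_g(n/d)\big|\le\omega .
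\]

\begin{theorem}[All patterns of harm]\label{thm:converse}
$H$ is attainable if and only if $H(0)=0$ and there is $F\in C^1(\cT)$ with
\[
F\ge0,\qquad F(0)=0,\qquad H_g=\bar q_g\,\frac{\partial F}{\partial t_g}\quad\text{for all }g .
\]
Every such $H$ is attainable with Gaussian core features, a noiseless linear target and one noiseless linear spurious feature.
\end{theorem}

So $o(d)$ noisy or nonlinear features attain the same patterns as the single feature studied in \cite{khani}.
The sign of the harm can change any finite number of times as data are added.
The groups, however, are coupled.
For instance, a smooth attainable pattern satisfies $\partial_j(H_g/\bar q_g)=\partial_g(H_j/\bar q_j)$: data from group $j$ changes the normalized harm to group $g$ exactly as data from $g$ changes that of $j$.

\section{Can Removal Help on Average?}
Since $\Phi\ge0$ and $q_g$ decreases as data are added, Theorem~\ref{thm:main}(a) limits how much a group can gain.

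\begin{corollary}[A group's total gain is bounded]\label{cor:group}
If Assumption~\ref{as} holds for the sample sizes $n+Ke_g$, then
\[
\sum_{m<K}\E\Harm_g(n+me_g)\ \ge\ \frac dL\,\Phi(n+Ke_g)-q_g(n)\Phi(n)-C\varepsilon K .
\]
\end{corollary}

Take $n_g=0$.
To leading order, whatever group $g$ gains from removal along its learning curve is bounded by $q_g(n)$ times the saving on \emph{other} data.
With no other data, there is no gain.

For that case we can dispense with Assumption~\ref{as}.
In the rest of this section there is one distribution, used for both training and testing, and no fixed part.
Let $\cE_m^+$ and $\cE_m^-$ be the expected errors of the full and core models with $m$ examples, and let $\hat w_n$ be the spurious weights of the full model with $n$ examples.
The next theorem also covers ridge regression, where both models minimize $\sum_i(y_i-v^\top x_i)^2+\lambda\|v\|^2$.
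The case $\lambda=0$ means interpolation.

\begin{theorem}[Removal hurts on average]\label{thm:average}
Let $\lambda\ge0$, and let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$.
Suppose that $\tau=\lambda+\sum_{j\ge n}\gamma_j>0$, and put $R=\tau/\|\Sigma\|$. Then
\begin{equation}\label{eq:average}
c_1\sum_{m=0}^{n-1}\cE^-_m\ \ge\ \frac1{c_2}\sum_{m=0}^{n-1}\cE^+_m+\tau\,\E\|\hat w_n\|^2
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(a)] $(z,s,y)$ is centered Gaussian, with any covariance, and $R>2$. Here $c_1=\frac R{R-2}$ and $c_2=1+\frac{k+2}R$.
\item[(b)] Every linear form $f$ in $(z,s,y)$ satisfies $\|f^2\|_{L^2}\le\kappa\,\E f^2<\infty$.
Also, whenever $0\preceq Q\preceq I$ and $I-Q$ has rank less than $n$, the variable $p=\lambda+z^\top Qz$ satisfies $\|p/\E p-1\|_{L^2}\le\rho$ and $\|(\E p)/p-1\|_{L^2}\le\rho$.
Here $c_1=1+\kappa\rho$ and $c_2=1+\kappa\rho+\kappa^2k/R$.
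\end{itemize}
\end{theorem}

In (a), both constants are close to one as soon as the effective rank $R$ is much larger than $k$, even if $n$ is much larger than $R$.
The norm $\|\hat w_n\|$ measures how much the full model's prediction moves when $s$ is perturbed, which is the sensitivity that removal is meant to eliminate.
By \eqref{eq:average}, eliminating it costs at least $(\tau/n)\E\|\hat w_n\|^2$ on average over sample sizes, up to the factors $c_1$ and $c_2$.

\subsection{Many spurious features}
When $k$ is comparable to $n$, the full model can overfit the spurious features, and removal can help.
In ordinary least squares with $m$ examples, $k$ useless covariates inflate the error by a factor of about $(1-k/m)^{-1}$.
Along the learning curve, this is the most that spurious features can cost.

Let $q_m^-$ be the expected squared distance from a fresh $z$ to the span of $m$ sampled ones, and define $q_m^+\ge q_m^-$ in the same way for $x$.

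\begin{theorem}[Sharp comparison for large $k$]\label{thm:many}
Let Assumption~\ref{as} hold. Let $n'\le n$ be the least $m$ with $m/q_m^-\ge n/q_n^+$. Then
\[
\sum_{k<m<n}\Big(1-\frac km\Big)\cE_m^+\ \le\ \sum_{0\le m<n'}\cE_m^-+C\delta n .
\]
For any $0<t_1<t_2<1$, there are Gaussian problems with $k/d\to t_1$ and $n/d\to t_2$ in which both sums have order $d$ and their limiting ratio is arbitrarily close to one.
\end{theorem}

\section{Related work and discussion}
\paragraph{Spurious features.}
The closest work is \cite{khani}, from which we take the question and the two models.
On a fixed training set, the passage from \eqref{eq:kl} to \eqref{eq:h} is omitted-variable algebra, which Shen et al.\ \cite{shen} develop for interpolators.
Bombari and Mondelli \cite{bombari} quantify the spurious correlation learned by ridge regression on Gaussian data, and prove a trade-off with in-distribution loss as the penalty varies.
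Subramonian et al.\ \cite{subramonian} and Moisescu-Pareja and Dohmatob \cite{moisescu} compute group-wise errors for two Gaussian groups.
To our knowledge, the characterization in Theorems~\ref{thm:main}(a) and~\ref{thm:converse} and the comparisons in Theorems~\ref{thm:average} and~\ref{thm:many} are new.

\paragraph{Risk of interpolators.}
Deterministic formulas for the risk are known for one distribution \cite{hastie}, under test shift with misspecified targets \cite{patil}, and for pooled samples \cite{song}.
Theorem~\ref{thm:main}(b) rests on a formula of this kind (Lemma~\ref{lem}), proved by the usual leave-one-out method \cite{bai}.
We use it as a tool, and include a proof because we need a fixed part and features $s$ that are arbitrary functions of $z$.

\paragraph{Online learning.}
The identity \eqref{eq:update}, which links a prediction error to the growth of the norm, is known; see Zhdanov and Kalnishkan \cite{zhdanov} and Liang and Recht \cite{liang}.
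The latter bound the cumulative error above and below by multiples of the final squared norm.
Comparing two models through those bounds loses a constant factor when $n$ is proportional to $d$, about $d/(d-n)$ for isotropic Gaussian features, so it does not determine the sign of the harm.
We avoid the loss by applying the identity to the difference of the two norms at every sample size.

\section{Conclusion}
We showed that one nonnegative potential governs the effect of removing spurious features on all groups, and that in high dimensions this is the only restriction on that effect.
Without distribution shift, removing a few features that the model relies on hurts on average over sample sizes.

The results have limits.
For sampled data, Theorem~\ref{thm:main} decides the sign only when its leading term exceeds the error bound.
The construction in Theorem~\ref{thm:converse} uses targets whose norm grows as the tolerance shrinks.
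Theorem~\ref{thm:average} is uninformative when $R$ is small, as for interpolation with a rapidly decaying spectrum.
Whether a similar law holds for other norms or for classification remains open.

\appendix
\section{Missing proofs}
\subsection{Preliminaries}\label{app:prelim}
We use two standard facts about a function $f$ of $m$ independent variables \cite{blm}.
The Efron--Stein inequality states that $\Var f\le\sum_i\E(f-f_i)^2$ whenever $f_i$ does not depend on the $i$th variable.
The bounded differences inequality gives $\|f-\E f\|_{L^{16}}\le Cb\sqrt m$ if changing one variable changes $f$ by at most $b$.

\paragraph{The examples after Assumption~\ref{as}.}
For a Gaussian vector with bounded covariance, the centered quadratic form with matrix $A$ has $L^{16}$ norm $O(\|A\|_F)$.
This gives (ii) for Gaussian $x$, and for the $z$-block of $A$ when only $z$ is Gaussian.
The rest of $A$ has rank at most $2k$ and norm at most $2$.
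By its singular value decomposition and (i), its quadratic form has $L^{16}$ norm at most $4kL^2$.
Finally, $Q\Gamma_gQ\succeq cQ$, so $z^\top Qz$ stochastically dominates $c\chi^2_{d-N}$, which gives (iii).

\paragraph{Adding one example.}
Fix one of the two models.
Let $\mathcal A\subset\R^{d+k}$ be the affine space of vectors that interpolate the fixed part, and that also have $w=0$ in the case of the core model.
Let $V$ be its direction space, $Q_0$ the projection onto $V$, and $v_0\perp V$ its point of least norm.
Let $\hat v$ be the fitted model, and let $Q$ project onto the vectors of $V$ that are orthogonal to all sampled $x_i$.

For a new example $(x,y)$, put $r=y-\hat v^\top x$ and $p=x^\top Qx$.
If $p>0$, adding the example gives
\begin{equation}\label{eq:update}
Q'=Q-\frac{Qxx^\top Q}p,\qquad \hat v'=\hat v+\frac rp\,Qx,\qquad \|\hat v'\|^2=\|\hat v\|^2+\frac{r^2}p .
\end{equation}
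Indeed, $Q\hat v=0$, and the stated $\hat v'$ satisfies all constraints and is orthogonal to the range of $Q'$.

The range of $Q^-$ is cut out of the range of $Q^+$ by the $k$ equations $w=0$. Hence
\begin{equation}\label{eq:rank}
Q^+-Q^-\text{ is an orthogonal projection of rank at most }k .
\end{equation}
In particular $p^+\ge p^-$, so Assumption~\ref{as}(iii) controls $1/p$ for both models.
By Jensen's inequality, it also gives $\tr(\Sigma_gQ)\ge d/L$.

\begin{lemma}\label{lem}
Let Assumption~\ref{as} hold.
Fix a model, a number $\varepsilon\in[\delta,1+L]$, and numbers $q_g\ge d/L$ with $|q_g-\E\tr(\Sigma_gQ)|\le L^2\varepsilon d$.
Put $a_g=n_g/q_g$, $\eta=\varepsilon\sqrt{|n|/d}$, $W=I+\sum_ga_g\Sigma_g$ and $T_V=U(U^\top WU)^{-1}U^\top$, where the columns of $U$ are an orthonormal basis of $V$.
Let $\bar v$ attain
\[
\Lambda(a)=\min_{v\in\mathcal A}\Big\{\|v\|^2+\sum_ga_g\Err_g(v)\Big\}.
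\]
Then:
\begin{itemize}
\item[(i)] $\E\tr(AQ)=\tr(AT_V)+O(\varepsilon d)$ for deterministic $A$ with $\|A\|\le C$.
\item[(ii)] $\E\Err_g(\hat v)=q_g\,\E(\|\hat v'\|^2-\|\hat v\|^2)+O(\varepsilon)$, where $\hat v'$ uses one more example from $P_g$.
\item[(iii)] $\Var\Err_P(\hat v)\le C\eta^2$, $\E\Err_P(\hat v)\le C$, and
\[
\E\Err_P(\hat v)=\Err_P(\bar v)+\sum_g\frac{n_g}{q_g^2}\tr(\Sigma_PT_V\Sigma_gT_V)\,\E\Err_g(\hat v)+O(\eta).
\]
\item[(iv)] If there is no fixed part, $\E\|\hat v\|^2=\Lambda(a)+O(\varepsilon|n|/d)$.
\end{itemize}
\end{lemma}

\begin{proof}
The subscript $-i$ means that sampled example $i$ is left out, and in a term indexed by $i$ we write $g$ for the group of that example.
Put $r_i=y_i-\hat v_{-i}^\top x_i$, $p_i=x_i^\top Q_{-i}x_i$ and $\alpha_i=r_i/p_i$. Then
\begin{equation}\label{eq:loo}
\hat v=\hat v_{-i}+\alpha_iQ_{-i}x_i,\qquad
Q_0-Q=\sum_i\frac{Q_0x_ix_i^\top Q_{-i}}{p_i},\qquad
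\hat v=v_0+\sum_i\alpha_iQ_0x_i .
\end{equation}
The first identity is \eqref{eq:update}.
In the second, both sides vanish on $V^\perp$ and on the range of $Q$, and both fix each $Q_0x_j$.
The third follows by applying the second to $\hat v$, since $x_i^\top Q_{-i}\hat v=r_i$.
We also have $\|T_V\|\le1$, $T_VQ_0=T_V$, and $T_VWv=v$ for $v\in V$.
Comparing the objective at $\bar v$ and at $v_0$ gives $\|\bar v\|\le C$.

\emph{Moments.}
Conditionally on earlier examples, Assumption~\ref{as} gives $\|r^2/p\|_{L^8}\le L^3(1+\|\hat v\|^2)/d$.
By \eqref{eq:update}, the $L^8$ norm of $1+\|\hat v\|^2$ is thus at most $(1+L^2)(1+L^3/d)^{d}\le C$.
In particular $\E\Err_P(\hat v)\le C$.

Removing an example changes $Q$ by a rank-one projection, so it changes $\tr(AQ)$ by at most $\|A\|$.
By bounded differences, $\tr(AQ)$ and $\tr(AQ_{-i})$ are within $C\sqrt d\le C\varepsilon d$ of $\E\tr(AQ)$ in $L^{16}$, for deterministic bounded $A$.
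Therefore the following variables have $L^{16}$ norm at most $C$:
\[
\|\hat v\|,\quad\|\hat v_{-i}\|,\quad r_i,\quad y_i,\quad b^\top x_i,\quad \frac d{p_i},\quad\frac{\|x_i\|^2}d,\quad
\frac{p_i-q_g}{\varepsilon d},\quad\frac{x_i^\top Bx_i-\tr(B\Sigma_g)}{\varepsilon d}.
\]
Here $b$ and $B$ are independent of example $i$, $\|b\|$ is bounded in $L^{16}$, and $\|B\|\le C$.
Every error term below is bounded by sums of products of at most eight such variables, so H\"older's inequality controls it in $L^2$.
In this sense $\alpha_i=O(1/d)$ and $1/p_i-1/q_g=O(\varepsilon/d)$.

\emph{Proof of (i).}
Multiply the second identity in \eqref{eq:loo} by $AT_V$ and take expected traces:
\[
\tr(AT_V)-\E\tr(AT_VQ)=\sum_i\E\frac{x_i^\top Q_{-i}AT_Vx_i}{p_i}=\sum_ga_g\E\tr(AT_V\Sigma_gQ)+O(\varepsilon|n|).
\]
So $\tr(AT_V)=\E\tr(AT_VWQ)+O(\varepsilon d)$, and $T_VWQ=Q$.

\emph{Proof of (ii).}
For the new example, $p-q_g=O(\varepsilon d)$ as above.
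Hence $q_g\E[r^2/p]-\E r^2=\E[r^2(q_g-p)/p]=O(\varepsilon)$, and \eqref{eq:update} applies.

\emph{Proof of (iii).}
Let $\nu_P(v)=\E_P[x(y-v^\top x)]$. By \eqref{eq:loo},
\begin{equation}\label{eq:stab}
\Err_P(\hat v)-\Err_P(\hat v_{-i})=-2\alpha_i\,\nu_P(\hat v_{-i})^\top Q_{-i}x_i+\alpha_i^2\,x_i^\top Q_{-i}\Sigma_PQ_{-i}x_i=O(1/d).
\end{equation}
Efron--Stein bounds the variance by $C|n|/d^2\le C\eta^2$.

The affine map $v\mapsto v-\sum_ga_g\nu_g(v)$ has linear part $W$, and its value at $\bar v$ is orthogonal to $V$.
So the difference $\Delta=\hat v-\bar v\in V$ satisfies
\begin{equation}\label{eq:delta}
\Delta=T_VW\Delta=T_V\Big(\hat v-\sum_ga_g\nu_g(\hat v)\Big)=T_V\sum_i\xi_i,\qquad \xi_i=\alpha_ix_i-\frac{\nu_g(\hat v)}{q_g}.
\end{equation}
For $b$ as above,
\[
b^\top\xi_i=r_i\,b^\top x_i\Big(\frac1{p_i}-\frac1{q_g}\Big)+\frac{b^\top\big(r_ix_i-\nu_g(\hat v_{-i})\big)}{q_g}+\frac{\alpha_i\,b^\top\Sigma_gQ_{-i}x_i}{q_g}.
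\]
The first term is $O(\varepsilon/d)$, the second has mean zero, and the third is $O(d^{-2})$.
Thus $\E[b^\top\xi_i]=O(\varepsilon/d)$.
Taking $b$ deterministic gives $\|\E\Delta\|=O(\varepsilon|n|/d)$.

Next, use \eqref{eq:delta} for one factor of $\Delta^\top\Sigma_P\Delta$, and $\Delta=(\hat v_{-i}-\bar v)+\alpha_iQ_{-i}x_i$ for the other.
With $b=T_V\Sigma_P(\hat v_{-i}-\bar v)$ in the last estimate, we obtain
\[
\E[\Delta^\top\Sigma_P\Delta]=\sum_i\Big(\E\big[\alpha_i^2\,x_i^\top Q_{-i}\Sigma_PT_Vx_i\big]-\frac1{q_g}\E\big[\alpha_i\,x_i^\top Q_{-i}\Sigma_PT_V\nu_g(\hat v)\big]+O(\varepsilon/d)\Big).
\]
The middle term is at most $C\E[|\alpha_i|\|x_i\|(1+\|\hat v\|)]/d=O(d^{-3/2})=O(\varepsilon/d)$ in absolute value.
In the first term, $\alpha_i^2=r_i^2/q_g^2+O(\varepsilon/d^2)$, and by (i) the quadratic form equals $\tr(\Sigma_PT_V\Sigma_gT_V)+O(\varepsilon d)$.
By \eqref{eq:stab}, $\E r_i^2=\E\Err_g(\hat v)+O(1/d)$.
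The formula now follows from
\[
\Err_P(\hat v)=\Err_P(\bar v)-2\nu_P(\bar v)^\top\Delta+\Delta^\top\Sigma_P\Delta
\]
and $\varepsilon|n|/d\le\eta$.

\emph{Proof of (iv).}
Now $\mathcal A=V$ and $v_0=0$, so \eqref{eq:loo} gives $\|\hat v\|^2=\sum_i\alpha_iy_i$.
Also $\|\E\hat v_{-i}-\bar v\|\le\|\E\Delta\|+\E[|\alpha_i|\|x_i\|]=O(\varepsilon)$.
Hence $\E[\alpha_iy_i]=\E_g[y(y-\bar v^\top x)]/q_g+O(\varepsilon/d)$.
The leading terms sum to $\sum_ga_g\Err_g(\bar v)+\bar v^\top\sum_ga_g\nu_g(\bar v)$, which is $\Lambda(a)$ by the optimality of $\bar v$.
\end{proof}

\subsection{The criterion}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $q_g=\E\tr(\Sigma_gQ^-)$, and by \eqref{eq:rank} this is within $L^2k$ of $\E\tr(\Sigma_gQ^+)$.
So Lemma~\ref{lem} applies to both models with the \emph{same} $q_g$ and with $\varepsilon=\delta+k/d$.
Subtracting its part (ii) for the two models, and using the variance bound, proves (a).

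For (b), note that $\theta_f$ is linear in $f$.
For a given $w$, the best $\theta$ in the definition of $\Lambda^+$ is therefore $\theta_y-\sum_jw_j\theta_{s_j}$.
Its residual is $\tilde y-w^\top\tilde s$, and its objective value is $\|w\|^2+\langle y-w^\top s,y-w^\top s\rangle$.
The minimizing $w$ is $\bar w$, while the core model has $w=0$. Hence
\begin{equation}\label{eq:psi}
\Err_P(\bar v^-)-\Err_P(\bar v^+)=h_P,\qquad
\Psi(a):=\Lambda^-(a)-\Lambda^+(a)=\langle s,y\rangle^\top(I+\langle s,s\rangle)^{-1}\langle s,y\rangle .
\end{equation}
If $n=0$, then $\hat v^\pm=\bar v^\pm$, and this is the identity $\Harm_P=h_P$.

The matrix $T_{V^-}$ is $T$ padded with zeros.
Moreover, $W^{1/2}T_VW^{1/2}$ is the projection onto $W^{1/2}V$, so $T_{V^+}-T_{V^-}$ has rank at most $k$.
The coefficients in Lemma~\ref{lem}(iii) are thus $M_{Pg}$ for the core model and $M_{Pg}+O(k|n|/d^2)$ for the full model.
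Subtracting,
\begin{equation}\label{eq:system}
\E\Harm_P=h_P+\sum_gM_{Pg}\,\E\Harm_g+O(\eta),\qquad 0\le M_{Pg}\le C|n|/d .
\end{equation}

We claim that $\sum_jM_{gj}q_j\le(1-c)q_g$ for every $g$.
Since $\eta\le1/C$, either $|n|/d$ or $\varepsilon$ is small.
In the first case the claim follows from $d/L\le q_j\le L^2d$.
In the second, let $c'=1/\|W\|$, which is bounded below and is at most every nonzero eigenvalue of $T$.
Using $T_{V^-}WT_{V^-}=T_{V^-}$ and Lemma~\ref{lem}(i),
\[
\sum_jM_{gj}q_j=\tr\big(\Gamma_g(T-T^2)\big)\le(1-c')\tr(\Gamma_gT)\le(1-c')(q_g+C\varepsilon d)\le(1-c'/2)q_g .
\]
By the claim, $(I-M)^{-1}=\sum_{m\ge0}M^m$ has bounded nonnegative entries.
Solve \eqref{eq:system} for $P=P_1,\dots,P_G$, substitute the solution back, and use the variance bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Here $T=(I+a_1\Gamma_1)^{-1}$, $\theta_y=(I-T)\tstar$ and $\theta_s=(I-T)\bstar$.
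So $\tilde y=z^\top T\tstar+\xi_y$ and $\tilde s=z^\top T\bstar+\xi_s$.
Since $(I-T)^2+a_1T\Gamma_1T=I-T$, we get $\langle s,y\rangle=\bstar^\top(I-T)\tstar$ and $\langle s,s\rangle=\bstar^\top(I-T)\bstar+a_1\sigma^2$.
Substituting into $h_P+c_Ph_1$ gives the first formula.

If $\Gamma_1=I$ and $P=P_1$, then $q_1=d-n$, $T=(1-t)I$, $M=t$, and $a_1=c_P=t/(1-t)$.
The second formula follows on substituting $t\,\bstar^\top\tstar=\bar w(1+a_1\sigma^2+t\|\bstar\|^2)$.
\end{proof}

\subsection{The converse}
\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{A change of variables.}
For $a\in[0,\infty)^G$ define
\[
\pi_g(a)=\int\frac{\ell_g\,d\mu}{1+a^\top\ell},\qquad t_g(a)=a_g\pi_g(a),\qquad B_{gj}(a)=\int\frac{\ell_g\ell_j\,d\mu}{(1+a^\top\ell)^2}.
\]
The map $a\mapsto t(a)$ is a bijection onto $\{t\ge0:\sum_gt_g<1\}$.
Indeed, if $t$ has support $J$, its preimages are the vectors $a=(e^{u_g})_{g\in J}$ for which $u$ is a critical point of
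\[
u\mapsto\int\log\Big(1+\sum_{g\in J}e^{u_g}\ell_g\Big)d\mu-\sum_{g\in J}t_gu_g .
\]
This function is strictly convex.
It is coercive because, up to an additive constant, it is at least $\max(0,\max_gu_g)-t^\top u$.
So there is exactly one preimage $a(t)$, and $\bar q(t)=\pi(a(t))$.

Since $\sum_gt_g=\int a^\top\ell/(1+a^\top\ell)\,d\mu$, the set $a(\cT)$ is compact, so $a(t)$ is continuous on $\cT$.
The Jacobian $\partial t_j/\partial a_g=\pi_g1_{j=g}-a_jB_{jg}$ has nonpositive off-diagonal entries and positive column sums $\int\ell_g(1+a^\top\ell)^{-2}d\mu$.
It is therefore invertible, and $a(t)$ is $C^1$ on $\cT$.

Along an admissible sequence, the weights $a_g=n_g/q_g$ lie in $[0,L]$.
Lemma~\ref{lem}(i) gives $q_g/d=\pi_g(a)+o(1)$, and hence $n/d=t(a)+o(1)$, uniformly in $n$.
A continuous injection on a compact box has a uniformly continuous inverse.
So, uniformly over $n/d\in\cT$,
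\begin{equation}\label{eq:limits}
a=a(n/d)+o(1),\qquad q_g/d=\bar q_g(n/d)+o(1),\qquad M_{gj}=a_jB_{gj}(a)/\pi_j(a)+o(1).
\end{equation}

\emph{Necessity.}
Both models are zero when $n=0$, so $H(0)=0$ and $\Phi(0)=0$.
Define $F(t)$ as the integral of the field $(H_g/\bar q_g)_g$ along the path from $0$ to $t$ that raises the coordinates one after another.
Take a sequence with tolerance $\omega$.
By Theorem~\ref{thm:main}(a) and \eqref{eq:limits},
\[
d\,\big(\Phi(n+e_g)-\Phi(n)\big)=(H_g/\bar q_g)(n/d)+O(\omega)+o(1),
\]
where the constant in $O(\omega)$ depends only on $\mu$ and $t_{\max}$.
Summing along lattice paths gives $\Phi(\lfloor dt\rfloor)=F(t)+O(\omega)+o(1)$.
Summing along one segment then gives, for $u\ge0$ and $t,t+ue_g\in\cT$,
\[
F(t+ue_g)-F(t)=\int_0^u(H_g/\bar q_g)(t+u'e_g)\,du'+O(\omega).
\]
Since $\omega$ is arbitrary and $\Phi\ge0$, we conclude that $F\ge0$ and $\partial_gF=H_g/\bar q_g$.

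\emph{Sufficiency.}
We first replace $F$ by a square.
Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$.
Put $b(t)=\chi(\sum_gt_g/\rho)\sqrt{F(t)+\rho^2}$, so that $b\in C^1(\cT)$ and $b(0)=0$.
The gradients of $b^2$ and $F$ differ only where $\sum_gt_g\le\rho$.
There $\nabla F=o(1)$ and $F=o(\rho)$ as $\rho\to0$, because $\nabla F(0)=0$.
Hence $\nabla(b^2)\to\nabla F$ uniformly.

Next, let $f_\ell=a(t)^\top\ell/(1+a(t)^\top\ell)$ for $\ell\in(0,\infty)^G$.
We claim that the closed span of these functions in $C^1(\cT)$ contains every $b$ with $b(0)=0$.
For small $u>0$, the series $f_{u\ell}=-\sum_{j\ge1}(-u)^j(a^\top\ell)^j$ converges in $C^1$.
Letting $u\to0$ shows, by induction on $j$, that the closed span contains each $(a^\top\ell)^j$.
It therefore contains every polynomial in $a$ without constant term.
Polynomials in $t$ are dense in $C^1(\cT)$.
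Each of them is a smooth function of $a$ on a box containing $a(\cT)$, and so is a $C^1$ limit of polynomials in $a$.
Subtracting values at the origin proves the claim.

We may thus take $b=\sum_{j\le J}b_jf_{\ell^j}$, with $\nabla(b^2)$ as close to $\nabla F$ as we wish.
Under $P_g$, let $z\sim N(0,\Gamma_g)$, where $\Gamma_g$ is diagonal and $(\Gamma_g)_{jj}=\ell^j_g$ for $j\le J$.
Choose the other diagonal entries from the support of $\mu$, with empirical distribution tending to $\mu$.
For $\zeta>0$, set
\[
y=\zeta^{-1}\sum_{j\le J}b_jz_j,\qquad s=\zeta\sum_{j\le J}z_j .
\]
This sequence is admissible.
As in the proof of Corollary~\ref{cor:noise}, $\langle\beta^\top z,\theta^\top z\rangle=\beta^\top(I-T)\theta$.
So the function $\Psi$ in \eqref{eq:psi} does not depend on $d$, and
\[
F_\zeta(t):=\Psi(a(t))=\frac{b^2}{1+\zeta^2\sum_{j\le J}f_{\ell^j}}\ \longrightarrow\ b^2\quad\text{in }C^1(\cT)\text{ as }\zeta\to0 .
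\]
By the envelope theorem, $\partial\Lambda^\pm/\partial a_g=\Err_g(\bar v^\pm)$, so $h_g=\partial\Psi/\partial a_g$.
The chain rule gives
\[
\frac{\partial\Psi}{\partial a_g}=\pi_g\,\partial_gF_\zeta-\sum_j\frac{a_jB_{gj}}{\pi_j}\,\pi_j\,\partial_jF_\zeta .
\]
By \eqref{eq:limits}, this says that $h=(I-M)(\bar q_g\partial_gF_\zeta)_g+o(1)$.
Theorem~\ref{thm:main}(b) now yields, uniformly in $n$,
\[
\E\Harm_g(n)=\big((I-M)^{-1}h\big)_g+o(1)=(\bar q_g\partial_gF_\zeta)(n/d)+o(1).
\]
Since $\nabla F_\zeta$ can be made uniformly close to $\nabla F$, the pattern $H$ is attainable.
\end{proof}

\subsection{Averages along the learning curve}
We use summation by parts in the following form.
If $q_0\ge q_1\ge\cdots$ and all $D_m\ge0$, then
\begin{equation}\label{eq:abel}
\sum_{m<K}q_m(D_{m+1}-D_m)=q_{K-1}D_K-q_0D_0+\sum_{m=1}^{K-1}(q_{m-1}-q_m)D_m\ \ge\ q_{K-1}D_K-q_0D_0 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:group}]
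Sum Theorem~\ref{thm:main}(a) over the sample sizes $n+me_g$.
Then apply \eqref{eq:abel} to $q_g(n+me_g)\ge d/L$ and $\Phi(n+me_g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Ridge regression is minimum-norm interpolation after the vector $\sqrt\lambda\,e_i\in\R^n$ is appended to the core features of example $i$.
Let $D_m\ge\|\hat w_m\|^2$ be the saving in this enlarged space after $m$ examples, so $D_0=0$.

Condition on the first $m<n$ examples, and write $\E_m$ for the expectation over the next one.
By \eqref{eq:update} and \eqref{eq:rank},
\[
D_{m+1}-D_m=\frac{(r^-)^2}{p}-\frac{(r^+)^2}{p^+},\qquad p=\lambda+z^\top Q_mz,\qquad p^+=p+\sum_{j\le k}(u_j^\top x)^2,\quad\|u_j\|\le1 .
\]
Here $Q_m$ is the $d\times d$ block of the core model's projection.
It decreases with $m$, satisfies $0\preceq Q_m\preceq I$, and $I-Q_m$ has rank at most $m$.
So the random numbers $q_m=\E_mp=\lambda+\tr(\Gamma Q_m)$ are nonincreasing in $m$, and are at least $\tau$.

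We claim that every linear form $f$ in the next example satisfies
\begin{equation}\label{eq:two}
q_m\E_m[f^2/p]\le c_1\E_mf^2,\qquad \E_m[f^2p^+]\le c_2\,q_m\E_mf^2 .
\end{equation}
In case (b), both bounds follow from Cauchy--Schwarz, using $\E_m[f^2(u_j^\top x)^2]\le\kappa^2\|\Sigma\|\E_mf^2$.

In case (a), write $p=\lambda+\sum_j\sigma_jX_j^2$, with independent standard normal $X_j$ and $0<\sigma_j\le\|\Sigma\|$.
Write $f=\sum_jf_jX_j+f_\perp$, with $f_\perp$ centered and independent of the $X_j$.
For $\lambda>0$, Gaussian integration by parts gives
\[
\E_m[X_j^2/p]=\E_m[1/p]-2\sigma_j\E_m[X_j^2/p^2].
\]
Cross terms vanish by symmetry, so $\E_m[f^2/p]\le\E_mf^2\,\E_m[1/p]$.
The same identity gives
\[
1=\lambda\E_m[1/p]+\sum_j\sigma_j\E_m[X_j^2/p]\ \ge\ (q_m-2\|\Sigma\|)\,\E_m[1/p].
\]
This proves the first bound.
For $\lambda=0$, add a positive constant to $p$ and use monotone convergence.
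Likewise, $p^+-\lambda$ is a quadratic form in $x$ with matrix between $0$ and $I$.
Diagonalizing it gives
\[
\E_m[f^2p^+]\le(\E_mp^++2\|\Sigma\|)\E_mf^2\le\big(q_m+(k+2)\|\Sigma\|\big)\E_mf^2,
\]
which proves the second bound.

By Cauchy--Schwarz and \eqref{eq:two}, $q_m\E_m[f^2/p^+]\ge\E_mf^2/c_2$.
Taking $f=r^-$ and $f=r^+$,
\[
q_m\E_m[D_{m+1}-D_m]\le c_1\Err(\hat v_m^-)-\Err(\hat v_m^+)/c_2 .
\]
All terms are integrable, by induction on $m$ using \eqref{eq:update}, \eqref{eq:two} and $D_m\ge0$.
Take expectations, sum over $m<n$, and apply \eqref{eq:abel} to each realization.
The left side is at least $\tau\E D_n\ge\tau\E\|\hat w_n\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
When $k$ is large the two models have different $q_m$, so we compare them at equal values of $a=m/q_m$.
Apply Lemma~\ref{lem} to each model with its own $q_m$ and with $\varepsilon=\delta$.
Since $0\le q_m-q_{m+1}\le L^2$, the numbers $a_m=m/q_m\in[0,L]$ increase in steps of size $O(1/d)$.

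Let $\varphi(a)=\sum_j\gamma_j/(1+a\gamma_j)$, where the $\gamma_j$ are the eigenvalues of $\Gamma$ for the core model and of $\Sigma$ for the full model.
The function $\Lambda$ is nondecreasing and $L^2$-Lipschitz, with $\Lambda(0)=0$.
The lemma gives
\begin{gather*}
q_m=\varphi(a_m)+O(\delta d),\qquad \E\|\hat v_m\|^2=\Lambda(a_m)+O(\delta m/d),\\
\cE_m=q_m\E\big(\|\hat v_{m+1}\|^2-\|\hat v_m\|^2\big)+O(\delta).
\end{gather*}
Let $\psi$ be a function on $[0,L]$ whose supremum norm and Lipschitz constant are $O(d)$.
Summation by parts, followed by a Riemann sum estimate, yields
\begin{equation}\label{eq:integral}
\sum_{m<n}\frac{\psi(a_m)}{q_m}\cE_m=\sum_{m<n}\psi(a_m)\big(\Lambda(a_{m+1})-\Lambda(a_m)\big)+O(\delta n)=\int_0^{a_n}\psi\,d\Lambda+O(\delta n).
\end{equation}

We take $\psi=\varphi^-$ for both models.
Eigenvalue interlacing gives $\gamma^+_{j+k}\le\gamma^-_j$, so $\varphi^+(a)\le\varphi^-(a)+k/a$.
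The nonnegative weight $\varphi^-(a_m^+)/q_m^+$ is therefore at least $1-k/m-O(\delta)$.
Also, $\Lambda^--\Lambda^+$ is nonnegative and vanishes at $0$, while $\varphi^-$ is positive and decreasing.
Integration by parts shows that $\int_0^A\varphi^-\,d(\Lambda^--\Lambda^+)\ge0$ for every $A$.
Since $a_n^+\le a_{n'}^-$, we obtain, up to $O(\delta n)$,
\[
\sum_{k<m<n}\Big(1-\frac km\Big)\cE_m^+\le\int_0^{a_n^+}\varphi^-\,d\Lambda^+\le\int_0^{a_{n'}^-}\varphi^-\,d\Lambda^-=\sum_{m<n'}\cE_m^- .
\]

For sharpness, let $z\sim N(0,I_d)$, $s\sim N(0,\sigma^2I_k)$ and $y\sim N(0,1)$ be independent.
Let $d\to\infty$ with $\sigma$ fixed; constants may now depend on $\sigma$, $t_1$ and $t_2$.
Then $\Lambda^\pm(a)=a$, $\varphi^-(a)=d/(1+a)$, and $\varphi^+(a)=\varphi^-(a)+k\sigma^2/(1+\sigma^2a)$.
For $i=1,2$, let $A_i$ be the solution of
\[
\frac a{1+a}+\frac{t_1\sigma^2a}{1+\sigma^2a}=t_i .
\]
Since $a_n^+\varphi^+(a_n^+)=n+o(d)$, both $a_n^+$ and $a_{n'}^-$ tend to $A_2\ge t_2-t_1$.
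By \eqref{eq:integral}, the right sum divided by $d$ tends to $\log(1+A_2)$.

For the left sum, take $\psi=\max(\varphi^+(a)-k/a,\,0)$.
This function vanishes near $0$, has Lipschitz constant $O(d)$, and satisfies $\psi(a_m^+)/q_m^+=\max(1-k/m,0)+O(\delta)$.
So the left sum divided by $d$ tends to
\[
\int_{A_1}^{A_2}\Big(\frac1{1+a}-\frac{t_1}{a(1+\sigma^2a)}\Big)da\ \ge\ \log(1+A_2)-A_1-\frac{t_1}{\sigma^2A_1}.
\]
Finally, $\sigma^2A_1^2+(1-t_1)A_1=t_1$, so $A_1\sim\sqrt{t_1}/\sigma$ as $\sigma\to\infty$.
The last two terms then vanish, and the ratio of the two limits tends to one.
\end{proof}

\end{document}
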